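\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\om}{\overline{\mu}}
\newcommand{\um}{\underline{\mu}}
\newcommand{\oP}{\overline{P_e}}
\newcommand{\uP}{\underline{P_e}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title{An Elementary Proof and a Correction of the Optimal Threshold Theorem for Additive Noise Channels with Mean-Variance Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two equally likely symbols in Gaussian noise, the best detector compares the output with a midpoint. Lang, Yan and Ma recently stated an analogue under nonlinear expectation theory, for noise that is the sum of a maximally distributed term and an independent G-normal term. Their theorem says that one threshold minimizes both the upper and the lower error probability exactly when the symbol spacing exceeds the width of the mean interval. We give a short, self-contained analysis of this problem, assuming a positive lower variance, as their formulas do. It uses Taylor's formula and the sign of one affine function, and needs no theory of nonlinear partial differential equations. The analysis shows that the theorem is false as stated: if the variance is uncertain, the spacing must exceed the width by at least an explicit positive margin. We prove the theorem with this necessary and sufficient condition, and with the same threshold and error probabilities. We also prove that the original statement holds in full if optimality is understood as strict local optimality.
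\end{abstract}

\section{Introduction}\label{sec1}

Binary detection in additive noise is among the first problems solved in communication theory. When the noise is centered Gaussian and the symbols are equally likely, the receiver should choose the nearer symbol, and the error probability is a Gaussian tail \cite{tse}. This solution presupposes a single known law for the noise.

Peng's nonlinear expectation theory \cite{peng07,peng19} replaces that law by a family of laws. Uncertainty in the mean is described by the maximal distribution, and uncertainty in the variance by the G-normal distribution. The theory has been applied to risk measurement \cite{pyy} and to statistical testing \cite{pz}, and lately to channel models \cite{lyzm} and energy detection \cite{fl}.

Lang, Yan and Ma \cite{lym} applied it to the channel $Y=X+M+\delta$. The input $X$ takes two values $x_A>x_B$ with equal probability, $M$ is maximally distributed on $[\um,\om]$, and $\delta$ is G-normal with variance interval $[\us^2,\os^2]$. Each threshold then has an upper and a lower error probability, and it is called optimal if it minimizes both. Their main result \cite[Theorem 4]{lym} asserts that an optimal threshold exists if and only if
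\begin{equation}\label{eq:old}
\om-\um<x_A-x_B,
\end{equation}
that this threshold is
\begin{equation}\label{eq:ystar}
y^*=\frac{x_A+x_B+\om+\um}{2},
\end{equation}
and that its error probabilities are given by \eqref{eq:values} below.

The argument in \cite{lym}, the only one we know of, has two stages. It first imports the G-normal tail formula from Peng and Zhou \cite{pz}. That formula rests on the description of the G-normal distribution by the G-heat equation, and on uniqueness for this equation with discontinuous initial data. The argument then expands the error probabilities piecewise, separately in two parameter regimes, and states their minimizers without a computation.

We simplify both stages, and in doing so we find that the statement has to be changed. Throughout, $0<\us\le\os$; the formulas of \cite{lym} also divide by $\us$. Our contributions are the following.
\begin{itemize}
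\item We obtain the tails of the noise directly from the stability property that defines the G-normal distribution (Theorem \ref{thm:tails}). No existence, uniqueness or regularity theorem is used.

\item We write both error probabilities in terms of one even function, whose derivative on the positive axis has the sign of an affine function. This one observation replaces the piecewise expansions and covers both regimes (Theorem \ref{thm:main}).

\item We show that \eqref{eq:old} is not sufficient when $\us<\os$, so \cite[Theorem 4]{lym} cannot be proved as printed. The exact condition is
\begin{equation}\label{eq:new}
(x_A-x_B)-(\om-\um)\ \ge\ \gamma:=2\os\,Q^{-1}\!\left(\frac{\os+\us}{4\os}\right),
\end{equation}
where $Q$ is the standard Gaussian tail function. The threshold \eqref{eq:ystar} and the error formulas remain valid, and \eqref{eq:old} turns out to be the exact condition for strict local optimality.
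\end{itemize}

The tail formula itself is known. It appears in Peng, Yang and Yao \cite{pyy}, who credit it to Jiang and Ye, and it is derived in \cite{pz}. Chen, Epstein and Zhang \cite{cez} obtain related closed forms through oscillating Brownian motion. Our verification of it is Lindeberg's replacement argument, as used under sublinear expectations by Peng \cite{peng08} and Song \cite{song}. Those proofs need regularity estimates for the G-heat equation, whereas here the one function required is explicit. Bounding indicators by explicit self-similar solutions is also the method of Hu and Sun \cite{hs}. To our knowledge, the sign rule \eqref{eq:sign} and the condition \eqref{eq:new} are new.

Section \ref{sec2} collects the definitions, and Section \ref{sec3} specifies the channel. Section \ref{sec4} contains the theorems and their proofs. Section \ref{sec5} gives a numerical counterexample to the original statement, and Section \ref{sec6} concludes.

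\section{Preliminaries}\label{sec2}

\subsection{Notions from nonlinear expectation theory}

We use the setting of \cite{lym}; see \cite{peng19} for the general theory. Let $\mathcal{H}$ be a linear space of real functions on a set $\Omega$, closed under absolute values and under bounded Borel functions of finitely many of its elements.

\begin{definition}
A \textit{sublinear expectation} is a map $\E:\mathcal{H}\to\R$ that is monotone, subadditive and positively homogeneous, and that preserves constants. An event $A$ has \textit{upper probability} $\E[I_A]$ and \textit{lower probability} $-\E[-I_A]=1-\E[I_{A^c}]$.
\end{definition}

We use two immediate consequences without comment: $\E[U+c]=\E[U]+c$ for constants $c$, and $|\E[U]-\E[V]|\le\E[|U-V|]$.

\begin{definition}
We write $U\eqd V$ if $\E[\phi(U)]=\E[\phi(V)]$ for all bounded Borel $\phi$. We call $V$ \textit{independent} of $U$ if, for all bounded Borel $\phi$,
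\begin{equation}
\E[\phi(U,V)]=\E\big[\,\E[\phi(x,V)]_{x=U}\,\big].
\end{equation}
If both properties hold, $V$ is an \textit{independent copy} of $U$.
\end{definition}

\begin{definition}
A random variable $M$ is \textit{maximally distributed} on $[\um,\om]$ if $\E[\phi(M)]=\max_{\um\le m\le\om}\phi(m)$ for all bounded Lipschitz $\phi$.
\end{definition}

\begin{definition}\label{def:G}
A random variable $\delta$ is \textit{G-normal}, written $\delta\eqd N(0,[\us^2,\os^2])$, if
\begin{equation}\label{eq:stable}
\alpha\delta+\beta\delta'\eqd\sqrt{\alpha^2+\beta^2}\,\delta\qquad(\alpha,\beta\ge0)
\end{equation}
for an independent copy $\delta'$ of $\delta$, and
\begin{equation}\label{eq:moments}
\E[\delta]=\E[-\delta]=0,\qquad \E[\delta^2]=\os^2,\qquad -\E[-\delta^2]=\us^2,\qquad \E[|\delta|^3]<\infty.
\end{equation}
\end{definition}

The conditions \eqref{eq:moments} add nothing to the setting of \cite{lym,peng19}, where a G-normal variable is centered and has finite moments of all orders. Note that $-\delta$ satisfies Definition \ref{def:G} whenever $\delta$ does. Since $\E[\pm\delta]=0$, subadditivity shows that adding a multiple of $\delta$ does not change an expectation. Hence, for real $c,p,q$,
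\begin{equation}\label{eq:quad}
\E[c+p\delta+q\delta^2]=
\begin{cases}
c+\os^2q, & q\ge0,\\
c+\us^2q, & q\le0.
\end{cases}
\end{equation}

\subsection{Detection with a known noise distribution}

Let $Q(v)=(2\pi)^{-1/2}\int_v^\infty e^{-z^2/2}\,dz$. For classical noise $\mathcal{N}(\mu,\sigma^2)$ and equally likely symbols, the best threshold is $\frac{x_A+x_B}{2}+\mu$, and its error probability is $Q(\frac{x_A-x_B}{2\sigma})$ \cite{tse}. This number is always below $\frac12$, the error probability of a receiver that ignores its input. Under variance uncertainty the corresponding inequality can fail, and this is the source of the margin $\gamma$.

\section{The channel with an uncertain probability model}\label{sec3}

\begin{definition}[\cite{lym}]\label{def:channel}
The \textit{additive distributionally uncertain noise (ADUN) channel} is
\begin{equation}
Y=X+Z,\qquad Z=M+\delta,
\end{equation}
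where $M$ is maximally distributed on $[\um,\om]$, $\delta\eqd N(0,[\us^2,\os^2])$ is independent of $M$, and $Z$ is independent of $X$. We take $0<\us\le\os$. The input is \textit{equiprobable} on $x_A>x_B$, meaning that $\E[\phi(X)]=\frac12\phi(x_A)+\frac12\phi(x_B)$ for all bounded Borel $\phi$.
\end{definition}

The detector with threshold $y_0\in\R$ decides $x_A$ if $Y>y_0$, and $x_B$ otherwise. Let $\oP(y_0)$ and $\uP(y_0)$ be the upper and lower probabilities that its decision is wrong.

\begin{definition}
A threshold is \textit{optimal} if it minimizes both $\oP$ and $\uP$ over $\R$. It is \textit{strictly locally optimal} if it is a strict local minimizer of both.
\end{definition}

The first of these notions is the one used in \cite{lym}.

\section{Threshold detection under distribution uncertainty}\label{sec4}

\subsection{The general ADUN channel}

Put $s(z)=\os$ for $z\le0$ and $s(z)=\us$ for $z>0$, and define
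\begin{equation}
f(z)=\frac{\sqrt{2/\pi}}{\os+\us}\exp\!\left(-\frac{z^2}{2s(z)^2}\right),\qquad F(x)=\int_{-\infty}^x f(z)\,dz.
\end{equation}
Then $F$ is a strictly increasing Lipschitz distribution function, and for $x\ge0$,
\begin{equation}\label{eq:Ftails}
F(-x)=\frac{2\os}{\os+\us}\,Q\!\left(\frac{x}{\os}\right),\qquad
1-F(x)=\frac{2\us}{\os+\us}\,Q\!\left(\frac{x}{\us}\right).
\end{equation}
The derivative $f'(z)=-zf(z)/s(z)^2$ is continuous at $0$ and has bounded slope on each half-line, so it is Lipschitz.

\begin{theorem}\label{thm:tails}
The noise of the ADUN channel of Definition \ref{def:channel} satisfies, for all $y\in\R$,
\begin{equation}\label{eq:tails}
\E[I_{\{Z\le y\}}]=F(y-\um),\qquad \E[I_{\{Z>y\}}]=F(\om-y).
\end{equation}
\end{theorem}

{\bf Proof}\ \ Let $u(t,x)=F(z)$ with $z=x/\sqrt t$. Then
\begin{equation}
\partial_tu=-\frac{zf(z)}{2t}=\frac{s(z)^2}{2}\,\partial_{xx}u .
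\end{equation}
In particular, $\partial_{xx}u\ge0$ where $s(z)=\os$, and $\partial_{xx}u\le0$ where $s(z)=\us$. Fix $\varepsilon>0$. On $\{t\ge\varepsilon\}$, the function $\partial_{xx}u=f'(z)/t$ is uniformly Lipschitz in $x$, and $\partial_{tt}u=(3zf(z)+z^2f'(z))/(4t^2)$ is bounded. Taylor's formula in $x$, then \eqref{eq:quad}, then Taylor's formula in $t$ give
\begin{equation}\label{eq:step}
\begin{split}
\E[u(t,x+\sqrt h\,\delta)]
&=\E\big[u+\sqrt h\,(\partial_xu)\,\delta+\tfrac h2(\partial_{xx}u)\,\delta^2\big]+O(h^{3/2})\\
&=u+h\,\partial_tu+O(h^{3/2})\\
&=u(t+h,x)+O(h^{3/2}),
\end{split}
\end{equation}
uniformly in $t\ge\varepsilon$, $x\in\R$ and $0<h\le1$. The first remainder uses $\E[|\delta|^3]<\infty$.

Fix $x$, and let $g(r)=\E[u(1+\varepsilon-r,\,x+\sqrt r\,\delta)]$ for $0\le r\le1$. In $g(r+h)$, use \eqref{eq:stable} to replace $\sqrt{r+h}\,\delta$ by $\sqrt r\,\delta+\sqrt h\,\delta'$. By independence we may take the expectation in $\delta'$ first, and \eqref{eq:step} yields $g(r+h)=g(r)+O(h^{3/2})$. Adding $n$ steps of length $1/n$ and letting $n\to\infty$, we get $g(1)=g(0)$. That is,
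\begin{equation}\label{eq:smooth}
\E\!\left[F\!\left(\frac{x+\delta}{\sqrt\varepsilon}\right)\right]=F\!\left(\frac{x}{\sqrt{1+\varepsilon}}\right)\qquad(x\in\R,\ \varepsilon>0).
\end{equation}

Since $F$ increases from $0$ to $1$, for $\eta>0$ and all real $\xi$ we have
\begin{equation*}
F\!\left(\frac{\xi-\eta}{\sqrt\varepsilon}\right)-F\!\left(\frac{-\eta}{\sqrt\varepsilon}\right)
\le I_{\{\xi>0\}}\le I_{\{\xi\ge0\}}\le
F\!\left(\frac{\xi+\eta}{\sqrt\varepsilon}\right)+1-F\!\left(\frac{\eta}{\sqrt\varepsilon}\right).
\end{equation*}
Put $\xi=x+\delta$, apply \eqref{eq:smooth}, and let first $\varepsilon\to0$ and then $\eta\to0$. This gives $\E[I_{\{x+\delta>0\}}]=\E[I_{\{x+\delta\ge0\}}]=F(x)$, and the same holds for $-\delta$. As $\delta$ is independent of $M$,
\begin{equation*}
\E[I_{\{Z\le y\}}]=\E[F(y-M)]=F(y-\um),\qquad
\E[I_{\{Z>y\}}]=\E[F(M-y)]=F(\om-y).
\end{equation*}
The proof is complete. $\hfill\blacksquare$

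We can now state the main result. Part 1 is the corrected form of \cite[Theorem 4]{lym}, Part 2 gives the sense in which the original condition is exact, and Part 3 gives the error formulas.

\begin{theorem}\label{thm:main}
Consider the ADUN channel of Definition \ref{def:channel}, with $0<\us\le\os$ and equiprobable input. Put $d=x_A-x_B$ and $w=\om-\um$, and let $y^*$ and $\gamma$ be as in \eqref{eq:ystar} and \eqref{eq:new}.
\begin{enumerate}
\item An optimal threshold exists if and only if $d-w\ge\gamma$. It is then unique and equal to $y^*$.
\item A strictly locally optimal threshold exists if and only if $w<d$. It is then unique and equal to $y^*$, and it is the only minimizer of each of $\oP$ and $\uP$ on $[x_B+\om,\,x_A+\um]$.
\item If $w\le d$, and in particular in both cases above,
\begin{equation}\label{eq:values}
\oP(y^*)=\frac{2\os}{\os+\us}\,Q\!\left(\frac{d-w}{2\os}\right),\qquad
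\uP(y^*)=\frac{2\us}{\os+\us}\,Q\!\left(\frac{d+w}{2\us}\right).
\end{equation}
\end{enumerate}
\end{theorem}

{\bf Proof}\ \ Put $a=(d-w)/2$ and $b=(d+w)/2>0$, and define the even function
\begin{equation}
H_c(v)=\tfrac12\big[F(c+v)+F(c-v)\big].
\end{equation}
Since $Z$ is independent of the equiprobable input, \eqref{eq:tails} gives
\begin{align*}
\oP(y_0)&=\tfrac12F(y_0-x_A-\um)+\tfrac12F(x_B+\om-y_0),\\
1-\uP(y_0)&=\tfrac12F(x_A+\om-y_0)+\tfrac12F(y_0-x_B-\um),
\end{align*}
where the second line is the upper probability of a correct decision. Equivalently,
\begin{equation}\label{eq:H}
\oP(y^*+v)=H_{-a}(v),\qquad \uP(y^*+v)=1-H_b(v).
\end{equation}
Setting $v=0$ and using \eqref{eq:Ftails} proves Part 3.

For $p<q$, the difference $f(q)-f(p)$ has the sign of $-(\us p+\os q)$. Indeed, if $p$ and $q$ lie on the same side of $0$, this is the monotonicity of $f$ on that side. If $p<0<q$, it is the comparison of $-p/\os$ with $q/\us$. Taking $p=c-v$ and $q=c+v$, we obtain
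\begin{equation}\label{eq:sign}
\operatorname{sgn}H_c'(v)=\operatorname{sgn}\big[-(\os+\us)\,c-(\os-\us)\,v\big]\qquad(v>0).
\end{equation}

For $c=b$ this sign is negative. So $\uP(y^*+v)$ increases strictly with $|v|$, and $y^*$ is the global minimizer of $\uP$ and its only local minimizer. It remains to decide when $v=0$ minimizes $H_{-a}$.

For $c=-a$ the sign is that of $\ell(v)=(\os+\us)a-(\os-\us)v$, a nonincreasing function. If $a>0$, then $\ell>0$ on $(0,a]$, so $0$ is the only minimizer of $H_{-a}$ on $[-a,a]$. If $a\le0$, then $\ell\le0$ on $(0,\infty)$, so $0$ is not a strict local minimizer. Since $[y^*-a,y^*+a]=[x_B+\om,x_A+\um]$, Part 2 follows.

Finally, because $\ell$ is nonincreasing, on $[0,\infty)$ the function $H_{-a}$ first rises and then falls, where either phase may be absent. It starts at $F(-a)$ and tends to $\frac12$. Thus
\begin{equation}
\inf_{v\in\R}H_{-a}(v)=\min\{F(-a),\tfrac12\},
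\end{equation}
and $0$ is a global minimizer if and only if $F(-a)\le\frac12$. We have $\gamma\ge0$, and $F(-\gamma/2)=\frac12$ by \eqref{eq:Ftails}. So the condition is $2a\ge\gamma$, which is Part 1. $\hfill\blacksquare$

Condition \eqref{eq:new} therefore says that, in the worst case, the threshold $y^*$ does at least as well as ignoring the output.

\begin{remark}\label{rem:gap}
The margin $\gamma$ vanishes exactly when $\us=\os$. Hence \cite[Theorem 4]{lym} fails in two situations and is true in all others with $\us>0$.
\begin{itemize}
\item If $\us<\os$ and $0<d-w<\gamma$, then \eqref{eq:old} holds but no optimal threshold exists.
\item If $\us=\os$ and $d=w$, then \eqref{eq:old} fails but $y^*$ is optimal, because $\oP\equiv\frac12$.
\end{itemize}
The second is a degenerate boundary case. The first is an open set of parameters. It is missed in Case 1 of the proof in \cite{lym}, where $y^*$ is taken to be the global minimizer of $\oP$, although $\oP(y_0)\to\frac12$ as $|y_0|\to\infty$.
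\end{remark}

\begin{remark}
For $\um=\om$ and $\us=\os$, Theorem \ref{thm:main} reduces to the classical threshold and error probability recalled in Section \ref{sec2}.
\end{remark}

\subsection{The ADUN channel without mean uncertainty}

The case $\um=\om=0$ of Theorem \ref{thm:main} gives the following statement. It corrects \cite[Theorem 6]{lym}, where optimality is asserted for every spacing.

\begin{corollary}
Let $Y=X+\delta$, where $X$ is equiprobable on $x_A>x_B$ and $\delta\eqd N(0,[\us^2,\os^2])$ is independent of $X$, with $0<\us\le\os$. The minimum distance threshold $(x_A+x_B)/2$ is always strictly locally optimal, and its error probabilities are \eqref{eq:values} with $w=0$. It is optimal if and only if $x_A-x_B\ge\gamma$.
\end{corollary}

\section{Numerical examples}\label{sec5}

Take $x_A=1$, $x_B=-1$, $\um=\om=0$, $\us=1$ and $\os=3$. Then \eqref{eq:old} holds and $y^*=0$. By \eqref{eq:H} and \eqref{eq:Ftails},
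\begin{align*}
\oP(0)&=\tfrac32\,Q(\tfrac13)\ \ge\ \tfrac32\left(\tfrac12-\tfrac{1}{3\sqrt{2\pi}}\right)>0.55,\\
\oP(8)&=\tfrac12\big[F(7)+F(-9)\big]<\tfrac12+\tfrac34\,Q(3)<0.502 .
\end{align*}
So $y^*$ does not minimize $\oP$, contrary to \cite[Theorems 4 and 6]{lym}. The same two values follow from the expression for $\oP(y_0)$ displayed in Case 1 of the proof of Theorem 4 there, so the discrepancy does not come from a difference of conventions. In this example $d-w=2$ and $\gamma\approx2.58$.

Table \ref{tab} lists the margin for several ratios $\us/\os$. In all cases $\gamma<2\os\,Q^{-1}(\frac14)<1.35\,\os$. Hence $y^*$ is optimal whenever $w<d$ and the lower signal-to-noise ratio $(d-w)^2/(8\os^2)$ of \cite{lym} is at least $0.23$, or about $-6.4$ dB.

\begin{table}[htbp]
\centering
\caption{The margin $\gamma$ in units of $\os$, to three decimals}
\label{tab}
\begin{tabular}{c|cccccc}
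$\us/\os$ & $1$ & $0.8$ & $0.6$ & $1/3$ & $0.2$ & $\to0$\\
\hline
$\gamma/\os$ & $0$ & $0.251$ & $0.507$ & $0.861$ & $1.049$ & $1.349$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec6}

We have solved the threshold detection problem for the ADUN channel with equiprobable binary input and positive lower variance, starting from the definitions. One Taylor expansion gives the tails of the noise, and the sign rule \eqref{eq:sign} gives the shape of both error curves. The threshold and error formulas of Lang, Yan and Ma are confirmed. Their existence condition characterizes strict local optimality, while global optimality requires the margin $\gamma$. Thus variance uncertainty does not move the optimal threshold, but it does affect whether there is one.

\end{document}
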